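\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\Sr}{\mathcal{S}_r}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\diag}{{\rm diag}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}[section]

\title{On the limits of efficiency-loss free robustness\\ in partition-based PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Product-PCA (PPCA) of Hung and Huang (2023) resists an outlier, with no loss of asymptotic efficiency, by splitting the data in two and combining the two covariance matrices. This article asks how robust any function of $K$ block covariance matrices can be when every block may contain outliers. The dimension $p$ and $K$ are fixed, the mean is known, and the $o(n)$ outliers may have any size and may depend on the clean data. For $K=2$, let $\omega$ bound the norm of the cross-data matrix of the outliers, and let $g$ be the eigengap at the target rank $r$. For $0<\omega<g$, we prove that the asymptotic minimax angular error for the leading eigen-subspace is exactly $\frac12\arcsin(\omega/g)$. Two nearly orthogonal outliers suffice to force this error. A closed-form rule tuned by $\omega$ attains it and has the asymptotic distribution of PCA on clean data, whereas the worst-case error of PPCA is $90^\circ$. For general $K$, suppose that the outliers of different blocks span subspaces at least an angle $\theta$ apart, and let $\sin^2\theta_K=K/(2K-2)$. If $\theta>\theta_K$, consistent estimation is possible without efficiency loss. If $\theta<\theta_K$ and $p\ge r-1+2^{K-1}$, it is impossible. The critical angle is $90^\circ$ for two blocks and $60^\circ$ for three, and it decreases only to $45^\circ$.
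\end{abstract}

\section{Introduction}\label{sec.intro}

Let $X\in\real^p$ have distribution $F$, with known mean $0$, finite fourth moments and positive definite covariance $\Sigma$. Write $\lambda_1\ge\cdots\ge\lambda_p$ for the eigenvalues of $\Sigma$ and $\gamma_1,\ldots,\gamma_p$ for its eigenvectors. Given a rank $r<p$ with $\lambda_r>\lambda_{r+1}$, principal component analysis (PCA) estimates
\[
\Sr={\rm span}(\gamma_1,\ldots,\gamma_r)
\]
from the sample covariance matrix $\hat S$ of $n$ observations. One large outlier can move a noise direction ahead of a signal direction, and the estimate then misses part of $\Sr$ altogether.

Hung and Huang (2023) found that splitting the sample gives some protection against such reordering. Divide the data at random into $K$ blocks of size $N=n/K$, and put
\[
\hat S_k=\frac1N\sum_{i\,\in\,{\rm block}\ k}X_iX_i^\top,\qquad\mbox{so that}\qquad \hat S=\frac1K\sum_{k=1}^K\hat S_k .
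\]
Their product-PCA (PPCA), a variant of the cross-data-matrix PCA of Yata and Aoshima (2010), takes $K=2$ and uses the singular value decomposition of $\hat S_1^{1/2}\hat S_2^{1/2}$. On clean data it is asymptotically equivalent to PCA, and it down-weights no observation. Its robustness rests on the premise that the signal appears in both blocks, while the direction of an outlier appears in only one.

Two later papers develop this idea. Hung, Yeh and Huang (2024) analyze PPCA in high dimensions and allow several outliers, whose directions are treated as orthogonal. Hung, Jou, Huang and Eguchi (2025) combine $K$ blocks by generalized matrix means. Perturbing one block, they show that the gain grows with $K$ and that the harmonic mean improves on the geometric mean. These results evaluate particular methods. We study all {\it $K$-block rules}, that is, all estimators of $\Sr$ that are measurable functions of $(\hat S_1,\ldots,\hat S_K)$. The function may depend on $n$. Every method mentioned so far is of this kind.

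\subsection{Motivating examples}

An outlier $x=\sqrt N z$ adds $zz^\top$ to the covariance matrix of its block. The two examples below ignore sampling error.

\begin{ex}\label{ex.two}
Let $\xi$ and $\nu$ be orthonormal, let $a>1$, and take $\Sigma=I+(a-1)\xi\xi^\top$ with $r=1$ and $K=2$. A single outlier along $\nu$ reorders PCA when $\|z\|^2>2(a-1)$, and it reorders PPCA only when $\|z\|^2>a^2-1$. This is the gain found by Hung and Huang (2023). Now place one outlier in each block, namely
\[
z_\pm=\sqrt{a-1}\,(\nu\cosh s\pm\xi\sinh s),\qquad s>0 .
\]
The two block covariance matrices become
\[
\Sigma+z_\pm z_\pm^\top=I+(a-1)\left\{(\xi\xi^\top+\nu\nu^\top)\cosh^2s\pm(\xi\nu^\top+\nu\xi^\top)\cosh s\sinh s\right\}.
\]
They are unchanged when $\xi$ and $\nu$ are exchanged, so they do not reveal which of the two is the signal. The angle between the outliers has cosine $1/\cosh 2s$ and can be arbitrarily close to $90^\circ$. At $60^\circ$ we have $\|z_\pm\|^2=2(a-1)$, which is just the single-outlier threshold of the usual PCA.
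\end{ex}

Distinct outlier directions are therefore not enough for two blocks. The quantity that stays fixed in Example~\ref{ex.two} is the inner product $z_+^\top z_-=a-1$, which equals the eigengap. The next example suggests that the size of an outlier need not matter by itself.

\begin{ex}\label{ex.min}
An outlier can only increase a block covariance matrix, so it is natural to look for a minimum of the two matrices. Consider the smoothed version
\[
\tfrac12\left[S_1+S_2-\{(S_1-S_2)^2+\omega^2I\}^{1/2}+\omega I\right],\qquad\omega>0 .
\]
For $S_1=\Sigma+zz^\top$ and $S_2=\Sigma$, it equals
\[
\Sigma+\tfrac12\left\{\|z\|^2+\omega-(\|z\|^4+\omega^2)^{1/2}\right\}\frac{zz^\top}{\|z\|^2}.
\]
This is within $\omega/2$ of $\Sigma$ in operator norm, whatever the length and direction of $z$.
\end{ex}

\subsection{Contribution and organization}

The main findings, for fixed $p$ and $K$ and under the contamination model of Section~\ref{sec.model}, are as follows.
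\begin{enumerate}
\item[(A)] For two blocks, let the matrix of inner products between their scaled outliers have norm at most $\omega$, where $0<\omega<g=\lambda_r-\lambda_{r+1}$. The minimax angular error is exactly $\frac12\arcsin(\omega/g)$, at every spectrum. The rule of Example~\ref{ex.min} attains it with no efficiency loss. Requiring the outliers to be separated by any angle short of $90^\circ$ does not reduce the error.
\item[(B)] For $K\ge3$ blocks, a separation larger than $\theta_K=\arcsin\sqrt{K/(2K-2)}$ allows the effect of the outliers to be removed completely, again with no efficiency loss. For any smaller separation, no $K$-block rule is consistent once $p\ge r-1+2^{K-1}$.
\end{enumerate}

Several ingredients come from earlier work. The ambiguity in Example~\ref{ex.two} reflects the theorem of Kadison (1951) that two incomparable symmetric matrices have no greatest lower bound. Stott (2016) parametrized their maximal lower bounds by hyperbolic rotations. The formula in Example~\ref{ex.min} is, up to a shift, the Chen--Harker--Kanzow--Smale smoothing function from semidefinite complementarity; see Chen and Tseng (2003). The angle $\theta_K$ is the Welch bound for packing $K$ half-dimensional subspaces, which is attained by means of Radon--Hurwitz matrices (Lemmens and Seidel, 1973; Fickus, Gomez-Leos and Iverson, 2024). Our examples for (B) deform those packings. Finally, shared and group-specific covariances are also separated in multi-study factor analysis (De Vito {\it et al.}, 2019; Chandra, Dunson and Xu, 2023). There the shared part has a factor structure, while our $\Sigma$ is unrestricted. We know of no earlier result giving the minimax value in (A) or the threshold in (B).

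Section~\ref{sec.method} presents the two-block rule and its efficiency. Section~\ref{sec.limits} gives the lower bounds and the matching upper bounds. Section~\ref{sec.disc} discusses their scope. The proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the Loewner order. The largest principal angle between two $r$-dimensional subspaces is written $\angle(\cdot,\cdot)$. It satisfies the triangle inequality.

\section{The Proposed Method: Soft-Minimum PCA}\label{sec.method}

Take $K=2$ and $\omega>0$. Following Example~\ref{ex.min}, define
\begin{equation}\label{eq.sm}
\hat\Sigma_\omega=\hat S-\frac12\left[\{(\hat S_1-\hat S_2)^2+\omega^2I\}^{1/2}-\omega I\right].
\end{equation}
We call PCA applied to $\hat\Sigma_\omega$ {\it soft-minimum PCA} (SM-PCA). It needs two eigendecompositions and no inverse, so it is also defined when $p>n$.

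\medskip\hrule\medskip\noindent{\bf Algorithm (SM-PCA)}\medskip\hrule
\begin{enumerate}
\item Form two blocks of equal size at random and compute $\hat S_1$ and $\hat S_2$.
\item Diagonalize $\hat S_1-\hat S_2=\sum_j\mu_jv_jv_j^\top$ and set $\hat\Sigma_\omega=\hat S-\frac12\sum_j\{(\mu_j^2+\omega^2)^{1/2}-\omega\}v_jv_j^\top$.
\item Return the eigenpairs $(\hat\lambda_j,\hat\gamma_j)$ of $\hat\Sigma_\omega$ in descending order, and $\hat{\mathcal S}_r={\rm span}(\hat\gamma_1,\ldots,\hat\gamma_r)$.
\end{enumerate}
\hrule\bigskip

The correction in (\ref{eq.sm}) is quadratic in $\hat S_1-\hat S_2$ near zero, which makes it negligible on clean data. Let $(\tilde\lambda_j,\tilde\gamma_j)$ be the eigenpairs of $\hat S$, with signs chosen so that $\hat\gamma_j^\top\tilde\gamma_j\ge0$.

\begin{thm}[No efficiency loss]\label{thm.eff}
Suppose that there are no outliers. Then
\[
\sqrt n\,(\hat\lambda_j-\tilde\lambda_j)/\lambda_j=o_p(1)\qquad\mbox{and}\qquad\sqrt n\,\|\hat\gamma_j-\tilde\gamma_j\|=o_p(1)
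\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $F$ and $\omega$ are fixed, $n\to\infty$, and $\lambda_j$ is a simple eigenvalue.
\item[(b)] $F$ is Gaussian, $j\le r$, and $n,p\to\infty$ with $p^{2(1-\alpha)}/n\to0$. Here $\lambda_i=a_ip^\alpha$ for $i\le r$, $\lambda_{r+1}$ is bounded, and $\omega=a_0p^\alpha$, for constants $\alpha,a_0>0$ and $a_1>\cdots>a_r>0$.
\end{enumerate}
\end{thm}

These are the two asymptotic regimes in which Hung and Huang (2023) compare PPCA with PCA.

\section{The Limits of Robustness}\label{sec.limits}

\subsection{Contamination mechanism and minimax error}\label{sec.model}

We condition on the partition. Block $k$ contains $m_k=o(n)$ outliers and $N-m_k$ clean observations, and all clean observations are independent draws from $F$. The outliers are arbitrary and may depend on the clean observations; Remark~\ref{rmk.fixed} treats fixed outliers. Let $Z_k$ be the $p\times m_k$ matrix whose columns are the outliers of block $k$ divided by $\sqrt N$. Then
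\begin{equation}\label{eq.model}
\hat S_k=\Sigma+Z_kZ_k^\top+E_k ,
\end{equation}
where $E_k$ depends only on the clean observations. For fixed $F$, $\|E_k\|_F=O_p(n^{-1/2}+m_k/n)=o_p(1)$.

If all blocks could contain the same outliers, these could be absorbed into $\Sigma$. We express in two ways that the outliers of different blocks differ. Let $P_k$ be the orthogonal projection onto the column space of $Z_k$, and require
\begin{equation}\label{eq.cond}
\|P_kP_l\|\le\cos\theta\qquad\mbox{and}\qquad\|Z_k^\top Z_l\|\le\omega\qquad\mbox{for all }k\ne l .
\end{equation}
The {\it separation} $\theta\in[0,\pi/2]$ quantifies the premise that no outlying direction is shared. The {\it overlap} $\omega\in(0,\infty]$ bounds the cross-data matrix of the outliers. Taking $\theta=0$ or $\omega=\infty$ removes the corresponding condition. Neither condition bounds the size of an outlier or restricts its position relative to $\Sr$.

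For a class $\mathcal F$ of distributions on $\real^p$, define the minimax error
\[
R_K(\mathcal F;\theta,\omega)=\inf\ \sup\ \limsup_{n\to\infty}\ E\{\angle(\hat{\mathcal S}_r,\Sr)\}.
\]
The infimum is over sequences of $K$-block rules. The supremum is over $F\in\mathcal F$ and over sequences of contaminations that satisfy (\ref{eq.cond}) almost surely. No efficiency is required of the rules, so lower bounds on $R_K$ also apply to rules that give up efficiency.

\subsection{The exact limit for two blocks}

We begin with a deterministic guarantee for SM-PCA. It holds for every $n$ and $p$ and for any number of outliers.

\begin{thm}\label{thm.upper}
Let $K=2$ and $\|Z_1^\top Z_2\|\le\omega<\infty$ in (\ref{eq.model}). Put $g=\lambda_r-\lambda_{r+1}$ and $\varepsilon=\|E_1\|_F+\|E_2\|_F$. Then
\[
\left\|\hat\Sigma_\omega-\frac\omega2I-\Sigma\right\|\le\frac\omega2+\varepsilon .
\]
If $\omega+2\varepsilon<g$, then SM-PCA satisfies
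\[
\angle(\hat{\mathcal S}_r,\Sr)\le\frac12\arcsin\frac{\omega+2\varepsilon}{g}.
\]
\end{thm}

The bound is informative for diverging $p$ as well. In the setting of Theorem~\ref{thm.eff}(b) with $O(\sqrt n)$ outliers, $\varepsilon=O_p\{\tr(\Sigma)/\sqrt n\}=o_p(g)$. For fixed $p$, the next theorem shows that no two-block rule does better, even if it knows all the eigenvalues.

\begin{thm}[Exact limit for two blocks]\label{thm.two}
Fix a positive spectrum $\Lambda=(\lambda_1,\ldots,\lambda_p)$ with $g=\lambda_r-\lambda_{r+1}>0$. Let $\mathcal F_\Lambda$ consist of the distributions with mean $0$, finite fourth moments and covariance spectrum $\Lambda$. For all $0\le\theta<\pi/2$ and $0<\omega<g$,
\[
R_2(\mathcal F_\Lambda;\theta,\omega)=\frac12\arcsin\frac\omega g ,
\]
and SM-PCA with parameter $\omega$ attains this value. The lower bound needs only Gaussian data and one outlier in each block.
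\end{thm}

The value does not depend on $\theta$. Thus two outliers that are $89^\circ$ apart can do as much harm as $o(n)$ outliers with no separation and the same overlap. By Theorem~\ref{thm.eff}, insisting on the efficiency of PCA does not raise the minimax error.

PPCA is far from this limit. A single outlier $z=\sqrt t\,\gamma_{r+1}$ satisfies (\ref{eq.cond}) for every $\theta$ and $\omega$. It gives $\gamma_{r+1}$ the limiting PPCA eigenvalue $\{\lambda_{r+1}(\lambda_{r+1}+t)\}^{1/2}$, so the error tends to $\pi/2$ when $t$ is large. For the harmonic mean of two blocks, the corresponding eigenvalue approaches $2\lambda_{r+1}$ as $t\to\infty$, and the same failure occurs whenever $\lambda_r<2\lambda_{r+1}$.

\begin{rmk}\label{rmk.tune}
SM-PCA has a tuning parameter, which PPCA does not. Suppose that it is run with $\omega_0$ while the true overlap is $\omega$. If $\omega_0\ge\omega$, Theorem~\ref{thm.upper} applies with $\omega_0$. If $\omega_0<\omega$, its angle bound holds with $(3\omega-\omega_0)/2$ in place of $\omega$. Choosing the parameter too small therefore inflates the overlap by a factor of at most $3/2$.
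\end{rmk}

\subsection{The critical angle for $K$ blocks}

More blocks can make use of separation. Define $\theta_K\in(\pi/4,\pi/2]$, and $h_K(\theta)$ for $0\le\theta<\theta_K$, by
\[
\sin^2\theta_K=\frac{K}{2(K-1)},\qquad h_K(\theta)=\left\{1-\Big(1-\frac2K\Big)\tan^2\theta\right\}^{-1/2}.
\]
Thus $\theta_2=90^\circ$, $\theta_3=60^\circ$, $\theta_4\approx54.7^\circ$ and $\theta_{10}\approx48.2^\circ$, and $h_2\equiv1$. For $g>0$, let $\mathcal F_g$ be the union of the classes $\mathcal F_\Lambda$ with $\lambda_r-\lambda_{r+1}\ge g$.

\begin{thm}[Critical angle]\label{thm.angle}
Fix $p$, $r$, $K\ge2$, $g>0$ and $\omega\in(0,\infty]$.
\begin{enumerate}
\item[(a)] If $\theta>\theta_K$, then $R_K(\mathcal F_g;\theta,\omega)=0$. More precisely, there is a function $\hat\Sigma$ of $(\hat S_1,\ldots,\hat S_K)$, depending on $\theta$, such that
\[
\|\hat\Sigma-\Sigma\|\le Cp^{C}\max_k\|E_k\|+\frac{\log n}{\sqrt n}
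\]
for all outliers with separation $\theta$, where $C$ depends only on $K$ and $\theta$. Without outliers, $\hat\Sigma=\hat S$ with probability tending to one.
\item[(b)] If $\theta<\theta_K$ and $q=\lfloor(p-r+1)/2^{K-1}\rfloor\ge1$, then
\begin{equation}\label{eq.low1}
R_K(\mathcal F_g;\theta,\omega)\ge\frac12\arcsin\min\left\{1,\frac{\omega}{g\,h_K(\theta)}\right\}>0 .
\end{equation}
If in addition $\omega>g\,h_K(\theta)$, then
\begin{equation}\label{eq.low2}
R_K(\mathcal F_g;\theta,\omega)\ge\frac\pi2\left(1-q^{-1/2}\right).
\end{equation}
Both bounds need only Gaussian data and a number of outliers that does not grow with $n$.
\end{enumerate}
\end{thm}

When $p$ is large and the overlap is unrestricted, the minimax error thus jumps from $0$ to nearly $90^\circ$ as $\theta$ falls through $\theta_K$. For $K=2$, (\ref{eq.low2}) complements Theorem~\ref{thm.two}. Over $\mathcal F_g$, the error rises to $45^\circ$ as $\omega$ increases to $g$, and for large $p$ it is nearly $90^\circ$ as soon as $\omega>g$.

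The origin of $\theta_K$ can be seen without sampling error. Suppose that $\Sigma$ and $\Sigma'\ne\Sigma$ explain the same block matrices. Exchanging them if necessary, at least half of the nonzero eigenvalues of $D=\Sigma'-\Sigma$ are positive. Under $\Sigma$, the outliers of every block must then span at least half of the column space of $D$. By the Welch bound, $K$ such subspaces cannot be pairwise more than $\theta_K$ apart.

\begin{rmk}\label{rmk.fixed}
The scaled outliers in our lower bounds are fixed vectors, adjusted by an $o_p(1)$ amount that depends on the clean data. Without this adjustment a weaker conclusion remains. For every rule and every error level below the stated bound, one of finitely many configurations of fixed outliers makes the error exceed that level with probability bounded away from zero. This probability depends on the configurations, and hence on $p$, but not on $n$. A random partition produces the required allocation with probability bounded away from zero as well. In Theorem~\ref{thm.two} it only has to separate two outliers.
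\end{rmk}

\section{Discussion}\label{sec.disc}

The robustness of PPCA can be improved substantially without giving up efficiency or the two-block design, and Theorem~\ref{thm.two} gives the exact limit of that improvement. The premise that outliers do not share directions yields consistency from three blocks on, but in large dimensions no fixed number of blocks can handle a separation of $45^\circ$. Some points on the scope of these results follow.
\begin{itemize}
\item {\bf Access to individual observations.} The lower bounds concern functions of the block covariance matrices. The outliers used have length of order $\sqrt n$, and a method that screens single observations would remove them. The bounds measure the cost of relying on partition and aggregation alone.
\item {\bf Cases not covered.} We do not treat the boundary $\theta=\theta_K$ for $K\ge3$, or a number of blocks that grows with $n$. When $p<r-1+2^{K-1}$, a separation smaller than $\theta_K$ may suffice. For $K\ge3$ we do not know whether the constant in (\ref{eq.low1}) is sharp.
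\item {\bf Computation.} SM-PCA has the same order of cost as PPCA. The estimator in Theorem~\ref{thm.angle}(a) solves a nonconvex problem and serves to show that the threshold is attained. A fast rule that reaches $\theta_K$ would be of practical interest.
\end{itemize}

\appendix
\section{Appendix: Proofs}

\subsection{Proofs of Theorems~\ref{thm.eff} and~\ref{thm.upper}}

Write $f_\omega(x)=(x^2+\omega^2)^{1/2}$, applied to symmetric matrices through their eigenvalues. Put $\hat\Delta=\hat S_1-\hat S_2$.

\begin{proof}[Proof of Theorem~\ref{thm.eff}]
Since $0\le f_\omega(x)-\omega\le x^2/(2\omega)$, we have
\[
\|\hat\Sigma_\omega-\hat S\|\le\|\hat\Delta\|^2/(4\omega).
\]
In case (a), the right side is $O_p(n^{-1})$. In case (b), put $\rho=\tr(\Sigma)/\lambda_1=O(1+p^{1-\alpha})=o(\sqrt n)$. For Gaussian data, $E\|\hat S_k-\Sigma\|\le C\lambda_1\max\{(\rho/N)^{1/2},\rho/N\}$ with an absolute constant $C$ (Koltchinskii and Lounici, 2017). The right side is therefore $O_p(\lambda_1\rho/n)$.

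In both cases $\|\hat\Sigma_\omega-\hat S\|=o_p(\lambda_j/\sqrt n)$ and $\|\hat S-\Sigma\|=o_p(\lambda_j)$. The second bound shows that $\tilde\lambda_j$ is separated from the other eigenvalues of $\hat S$ by a constant multiple of $\lambda_j$, with probability tending to one. Weyl's inequality and the $\sin\theta$ theorem of Davis and Kahan (1970) now give the claims.
\end{proof}

The next inequality is the key to Theorem~\ref{thm.upper}. It recovers the sum of the two contaminations from their difference, with an error that does not depend on their size.

\begin{lem}\label{lem.key}
Let $L_k=Z_kZ_k^\top$ and $\|Z_1^\top Z_2\|\le\omega$. Then $\|L_1+L_2-f_\omega(L_1-L_2)\|\le\omega$.
\end{lem}

\begin{proof}
Put $L=L_1+L_2$ and $\Delta=L_1-L_2$, so that $L^2-\Delta^2=2(L_1L_2+L_2L_1)$. For every vector $v$,
\[
|v^\top(L^2-\Delta^2)v|=4\,|(Z_1^\top v)^\top(Z_1^\top Z_2)(Z_2^\top v)|\le4\omega\|Z_1^\top v\|\,\|Z_2^\top v\|\le2\omega\,v^\top Lv .
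\]
Hence $(L-\omega I)^2\preceq\Delta^2+\omega^2I\preceq(L+\omega I)^2$. The square root preserves the Loewner order (Bhatia, 1997, Chapter V), so
\[
L-\omega I\preceq|L-\omega I|\preceq f_\omega(\Delta)\preceq L+\omega I.\qedhere
\]
\end{proof}

We also need the following form of the $\sin2\theta$ theorem of Davis and Kahan (1970). A proof is included because the constant matters.

\begin{lem}\label{lem.dk}
Let $g=\lambda_r-\lambda_{r+1}$, and let $A$ be symmetric with $\|A-\Sigma\|\le e<g/2$. The leading rank-$r$ eigen-subspace $\mathcal T$ of $A$ satisfies $\angle(\mathcal T,\Sr)\le\frac12\arcsin(2e/g)$.
\end{lem}

\begin{proof}
Let $\psi=\angle(\mathcal T,\Sr)$. We first show that $g\sin2\psi\le2e$, for which we may assume $0<\psi<\pi/2$. The principal vectors for $\psi$ give unit vectors $u\in\Sr$ and $v\perp\Sr$ such that $u'=u\cos\psi+v\sin\psi\in\mathcal T$ and $v'=u\sin\psi-v\cos\psi\perp\mathcal T$. Since $u'^\top Av'=0$ and $u^\top\Sigma v=0$,
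\[
e\ge u'^\top(\Sigma-A)v'=(u^\top\Sigma u-v^\top\Sigma v)\sin\psi\cos\psi\ge\tfrac g2\sin2\psi .
\]
The same bound holds along the segment from $\Sigma$ to $A$. On this segment the eigengap stays positive, so the angle varies continuously. It starts at $0$ and never equals $\pi/4$, because $2e<g$. Hence $\psi<\pi/4$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper} and Remark~\ref{rmk.tune}]
With $L$ and $\Delta$ as in the proof of Lemma~\ref{lem.key},
\[
\hat\Sigma_\omega-\frac\omega2I-\Sigma=\frac12\{L-f_\omega(\Delta)\}+\frac12(E_1+E_2)+\frac12\{f_\omega(\Delta)-f_\omega(\hat\Delta)\}.
\]
The first term has norm at most $\omega/2$, and the second at most $\varepsilon/2$. For the third, let $(\mu_i,v_i)$ and $(\mu_j',v_j')$ be the eigenpairs of $\hat\Delta$ and $\Delta$. As $f_\omega$ is $1$-Lipschitz,
\[
\|f_\omega(\hat\Delta)-f_\omega(\Delta)\|_F^2=\sum_{i,j}\{f_\omega(\mu_i)-f_\omega(\mu_j')\}^2(v_i^\top v_j')^2\le\|\hat\Delta-\Delta\|_F^2\le\varepsilon^2 .
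\]
This proves the norm bound. Adding a multiple of $I$ does not change eigenvectors, so Lemma~\ref{lem.dk} gives the angle bound.

If $\omega_0<\omega$, then $0\le f_\omega-f_{\omega_0}\le\omega-\omega_0$, and so $-\omega I\preceq L-f_{\omega_0}(\Delta)\preceq(2\omega-\omega_0)I$. Thus $L-f_{\omega_0}(\Delta)$ is within $(3\omega-\omega_0)/2$ of a multiple of $I$, and the same argument proves Remark~\ref{rmk.tune}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm.two} and~\ref{thm.angle}(b)}

Put $d=2^{K-2}$ and $J=\diag(I_d,-I_d)$. The first lemma extends Example~\ref{ex.two} to $K$ blocks.

\begin{lem}\label{lem.rh}
Let $0<\theta'<\theta_K$ and $w>0$. There are $2d\times d$ matrices $Y_k$ and $Y_k'$, $k\le K$, of full column rank, with
\[
Y_kY_k^\top-Y_k'Y_k'^\top=wJ\qquad\mbox{for all }k .
\]
For $k\ne l$, all principal angles between the column spaces of $Y_k$ and $Y_l$ equal $\theta'$, and $\|Y_k^\top Y_l\|=w\,h_K(\theta')$. The same holds for the $Y_k'$.
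\end{lem}

\begin{proof}
There is a linear map $U:\real^{K-1}\to\real^{d\times d}$ with $U(x)^\top U(x)=U(x)U(x)^\top=\|x\|^2I$. Indeed, take $U(x)=x$ for $K=2$, and pass from $K$ to $K+1$ by
\[
(x,x_0)\mapsto\begin{pmatrix}x_0I&-U(x)^\top\\U(x)&x_0I\end{pmatrix}.
\]
Let $x_1,\ldots,x_K\in\real^{K-1}$ be unit vectors with $x_k^\top x_l=-1/(K-1)$ for $k\ne l$. The matrices $U_k=U(x_k)$ are orthogonal, and polarization gives
\[
U_k^\top U_l+U_l^\top U_k=U_kU_l^\top+U_lU_k^\top=-\frac2{K-1}I,\qquad k\ne l .
\]
Choose $s>0$ with $\tanh2s=\sin\theta'/\sin\theta_K$, and set
\[
Y_k=\sqrt w\begin{pmatrix}I\cosh s\\U_k\sinh s\end{pmatrix},\qquad Y_k'=\sqrt w\begin{pmatrix}U_k^\top\sinh s\\I\cosh s\end{pmatrix}.
\]
Multiplying out gives the first claim, and also $Y_k^\top Y_k=(w\cosh2s)I$. For $k\ne l$, the matrix $M=Y_k^\top Y_l=w(I\cosh^2s+U_k^\top U_l\sinh^2s)$ satisfies
\begin{align*}
M^\top M&=w^2\Big(\cosh^4s+\sinh^4s-\frac{2\cosh^2s\sinh^2s}{K-1}\Big)I\\
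&=w^2(\cosh^22s-\sin^2\theta_K\sinh^22s)I=(w\cosh2s\cos\theta')^2I .
\end{align*}
Hence all principal angles equal $\theta'$. Moreover,
\[
(\cosh2s\cos\theta')^{-2}=\frac{1-(2-2/K)\sin^2\theta'}{\cos^2\theta'}=h_K(\theta')^{-2},
\]
which gives $\|M\|$. The calculation for the $Y_k'$ is the same, with $U_kU_l^\top$ in place of $U_k^\top U_l$.
\end{proof}

The next two lemmas turn equality of population matrices into equality of sample matrices.

\begin{lem}\label{lem.factor}
Let $\Sigma$ and $\Sigma'$ be positive definite, and let $D=\Sigma'-\Sigma$ have exactly $d$ positive and $d$ negative eigenvalues. There are an invertible matrix $A$ and a continuous matrix function $T(S)$, defined for symmetric $S$ near $\Sigma$, such that $A\Sigma A^\top=\Sigma'$, $T(\Sigma)=I$, and
\[
ASA^\top-S=T(S)\,D\,T(S)^\top .
\]
\end{lem}

\begin{proof}
The statement is invariant under invertible linear changes of coordinates. The quadratic form $D$ vanishes on a subspace of codimension $d$. We may therefore choose coordinates in which the upper left $(p-d)\times(p-d)$ blocks of $\Sigma$ and $\Sigma'$ agree. Let $G$ and $G'$ be their lower triangular Cholesky factors, and put $A=G'G^{-1}$. Then $A\Sigma A^\top=\Sigma'$, and the first $p-d$ rows of $A$ are those of $I$. Hence $ASA^\top-S$ has a zero upper left block, and so has rank at most $2d$, for every $S$.

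Now change to coordinates in which $D=\diag(J,0)$. For $S$ near $\Sigma$, the upper left $2d\times2d$ block $H$ of $ASA^\top-S$ is near $J$ and is invertible. The rank bound forces
\[
ASA^\top-S=\begin{pmatrix}H&B^\top\\B&BH^{-1}B^\top\end{pmatrix},
\]
where $B$ is near $0$. Let $V$ be the principal square root of $HJ$, a matrix near $I$. Since $J(HJ)^\top J=HJ$, we have $JV^\top J=V$, and thus $VJV^\top=V^2J=H$. Take
\[
T(S)=\begin{pmatrix}V&0\\BH^{-1}V&I\end{pmatrix}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem.couple}
Let $\theta<\theta_K$, $w>0$ and $w\,h_K(\theta)<\omega$. Fix $q$ mutually orthogonal copies of $\real^{2d}$ in $\real^p$. Let $J_i$ act as $J$ on copy $i$ and as zero on its orthogonal complement. Suppose that $\Sigma_0$ and $\Sigma_i=\Sigma_0+wJ_i$, $i=1,\ldots,q$, are positive definite. Then one can construct, on one probability space, contaminated samples from $N(0,\Sigma_i)$, $i=0,\ldots,q$, such that
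\begin{enumerate}
\item[(i)] each sample has $qd$ outliers per block, and they satisfy (\ref{eq.cond});
\item[(ii)] with probability tending to one, all $q+1$ samples have the same $(\hat S_1,\ldots,\hat S_K)$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\theta'\in(\theta,\theta_K)$ with $w\,h_K(\theta')<\omega$. Let $Y_{ki}$ and $Y_{ki}'$ be the matrices of Lemma~\ref{lem.rh}, placed in copy $i$. Let $A_i$ and $T_i$ be given by Lemma~\ref{lem.factor} for the pair $(\Sigma_0,\Sigma_i)$.

Draw the clean observations of sample $0$ from $N(0,\Sigma_0)$, and multiply them by $A_i$ to obtain those of sample $i$. Let $C_k=N^{-1}\sum XX^\top$, summed over the clean observations in block $k$ of sample $0$. Then $C_k\to\Sigma_0$ in probability. Hence $T_{ki}=T_i(C_k)$ is defined with probability tending to one, and $T_{ki}\to I$ in probability.

In sample $0$, use the scaled outliers
\[
Z_k=[T_{k1}Y_{k1},\ldots,T_{kq}Y_{kq}].
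\]
In sample $i\ge1$, use the same matrix with $T_{ki}Y_{ki}$ replaced by $T_{ki}Y_{ki}'$. These outliers are functions of the clean observations of that sample, because $A_i$ is invertible. The $k$th block matrices of samples $i$ and $0$ differ by
\[
A_iC_kA_i^\top-C_k-T_{ki}(Y_{ki}Y_{ki}^\top-Y_{ki}'Y_{ki}'^\top)T_{ki}^\top=0 .
\]
If every $T_{ki}$ equals $I$, then in each sample the $Z_k$ have full column rank, $\|P_kP_l\|=\cos\theta'<\cos\theta$ and $\|Z_k^\top Z_l\|=w\,h_K(\theta')<\omega$. By continuity, the construction is defined and satisfies (\ref{eq.cond}) in all samples with probability tending to one. On the remaining event, set all outliers to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.two}]
The upper bound follows from Theorem~\ref{thm.upper}, since $\varepsilon=o_p(1)$ and the angle is bounded.

For the lower bound, note that $d=1$ and $h_2\equiv1$. Let $0<w<\omega$ and $\psi=\frac12\arcsin(w/g)$. Let $u_0,u_1\in\real^2$ be the unit vectors with polar angles $\pi/4+\psi$ and $\pi/4-\psi$. Then
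\begin{equation}\label{eq.plane}
g(u_1u_1^\top-u_0u_0^\top)=w\,\diag(1,-1).
\end{equation}
For $i=0,1$, put
\[
\Sigma_i=(\lambda_{r+1}I_2+g\,u_iu_i^\top)\oplus\diag(\lambda_j:j\ne r,r+1).
\]
Both matrices have spectrum $\Lambda$, and their leading eigen-subspaces $\Sr^{(0)}$ and $\Sr^{(1)}$ are at angle $2\psi$. By Lemma~\ref{lem.couple} with $q=1$, any rule returns the same subspace on the two samples with probability tending to one. On this event its two errors add up to at least $2\psi$. For one of the two samples, the upper limit of the expected error is therefore at least $\psi$. Let $w\uparrow\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.angle}(b)]
For (\ref{eq.low1}), let $0<w<\min\{g,\omega/h_K(\theta)\}$, and define $\psi,u_0,u_1$ as in the preceding proof. Use one copy of $\real^{2d}$. For $i=0,1$, let $\Sigma_i$ be block diagonal, equal to
\begin{itemize}
\item $(1+2g)I+g\,u_iu_i^\top$ on coordinates $1$ and $d+1$ of the copy,
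\item $(1+g)I+iwJ$ on the other coordinates of the copy,
\item $(1+4g)I$ on $r-1$ further coordinates, and $I$ on the rest.
\end{itemize}
By (\ref{eq.plane}), $\Sigma_1=\Sigma_0+wJ_1$. Both matrices are positive definite, with $\lambda_r=1+3g$ and $\lambda_{r+1}=1+2g$, and their leading eigen-subspaces are at angle $2\psi$. As before, Lemma~\ref{lem.couple} gives $R_K\ge\psi$. Letting $w$ increase to its upper limit proves (\ref{eq.low1}).

For (\ref{eq.low2}), we may assume $q\ge2$. Take $w=g$ and $q$ copies of $\real^{2d}$, and let $e_i$ be the first coordinate vector of copy $i$. Let $\Sigma_0$ equal $I+g\,\diag(0,I_d)+g\,e_ie_i^\top$ on copy $i$, $(1+4g)I$ on a further subspace $\mathcal G$ of dimension $r-1$, and $I$ on the rest. For $i\ge1$, the matrix $\Sigma_i=\Sigma_0+gJ_i$ has eigenvalue $1+2g$ at $e_i$, and its other eigenvalues on $\mathcal G^\perp$ lie in $[1,1+g]$. Thus $N(0,\Sigma_i)\in\mathcal F_g$ and $\Sr^{(i)}=\mathcal G\oplus{\rm span}(e_i)$.

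Any $r$-dimensional subspace $\mathcal T$ contains a unit vector $u\perp\mathcal G$. Its errors $\psi_i=\angle(\mathcal T,\Sr^{(i)})$ satisfy $\cos\psi_i\le|e_i^\top u|$, and so $\sum_{i=1}^q\cos^2\psi_i\le1$. Since $\psi\ge\frac\pi2(1-\cos\psi)$ on $[0,\pi/2]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq.avg}
\frac1q\sum_{i=1}^q\psi_i\ge\frac\pi2\left(1-q^{-1/2}\right).
\end{equation}
By Lemma~\ref{lem.couple}, any rule returns the same $\mathcal T$ on all samples with probability tending to one. Taking expectations in (\ref{eq.avg}) proves (\ref{eq.low2}).
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk.fixed}]
Use the same configurations with every $T_{ki}$ replaced by $I$. Then $M_k=\Sigma_i+Z_kZ_k^\top$ does not depend on $i$. In configuration $i$ we have $\hat S_k-M_k=W_k/N-\Sigma_i$, where the $W_k$ are independent Wishart matrices with scale $\Sigma_i$ and $N-m_k$ degrees of freedom. By the Wishart density and Stirling's formula, the joint density $\varphi_{n,i}$ of the matrices $H_k=\sqrt N(\hat S_k-M_k)$ converges pointwise to the positive density proportional to
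\[
\exp\Big[-\frac14\sum_k\tr\{(\Sigma_i^{-1}H_k)^2\}\Big].
\]
Fatou's lemma gives $\liminf_n\int\min_i\varphi_{n,i}>0$. Whatever subspace is returned, its error in some configuration is at least $\psi$ in the two-point constructions, or at least the right side of (\ref{eq.avg}) in the last one. The probabilities of such an error, summed over the configurations, are therefore at least $\int\min_i\varphi_{n,i}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.angle}(a)}

Call orthogonal projections $P_1,\ldots,P_K$ {\it separated} if $\|P_kP_l\|\le\cos\theta$ for $k\ne l$. Write $Q_k=I-P_k$, and similarly $Q_k'=I-P_k'$.

\begin{lem}\label{lem.stable}
Let $\theta>\theta_K$, and let $(P_k)$ and $(P_k')$ be two separated families on $\real^p$. Suppose that a symmetric matrix $D$ and a number $\delta\ge0$ satisfy
\[
Q_kDQ_k\preceq\delta I\qquad\mbox{and}\qquad Q_k'DQ_k'\succeq-\delta I\qquad\mbox{for all }k .
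\]
Then $\|D\|\le C_0p^{C_0}\delta$, where $C_0$ depends only on $K$ and $\theta$.
\end{lem}

\begin{proof}
It suffices to treat $\delta>0$. The condition $\theta>\theta_K$ says that $1+(K-1)\cos^2\theta<K/2$. Fix $\eta\in(0,1/2)$ so small that
\[
\beta=\frac{1+(K-1)\cos^2\theta}{K(1-2\eta)^2}<\frac12 ,
\]
and put $\kappa=\beta/(1-\beta)<1$. Let $n_\pm(t)$ be the number of eigenvalues of $\pm D$ that exceed $t$. We claim that
\begin{equation}\label{eq.count}
n_+(t)\le\kappa\,n_-(\eta t)\qquad\mbox{whenever }\eta t\ge\delta .
\end{equation}
Let $\mathcal A$ and $\mathcal B$ be spanned by the eigenvectors of $D$ with eigenvalues above $t$ and below $-\eta t$, respectively. Let $a$ and $b$ be their dimensions, and assume $a\ge1$. Put $\mathcal W=\mathcal A\oplus\mathcal B$, and let $\mathcal O_k$ be the range of $P_k$. We write $\Pi_{\mathcal V}$ for the projection onto a subspace $\mathcal V$.

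\smallskip
{\it Step 1: each $\mathcal O_k$ has $a$ dimensions close to $\mathcal W$.} Put $\mathcal M=\mathcal O_k+\mathcal B$, and let $v\in\mathcal M^\perp$ be a unit vector. Since $v\perp\mathcal O_k$, we have $v^\top Dv\le\delta\le\eta t$. Since $v\perp\mathcal B$, we have $v^\top Dv\ge t\|\Pi_{\mathcal A}v\|^2-\eta t$. Hence $\|\Pi_{\mathcal W}v\|^2=\|\Pi_{\mathcal A}v\|^2\le2\eta$, which means that $\|\Pi_{\mathcal M^\perp}\Pi_{\mathcal W}\|^2\le2\eta$.

For a unit vector $x\in\mathcal W$, the vector $y=\Pi_{\mathcal M}x$ therefore satisfies $\|y\|^2\ge1-2\eta$ and
\[
\|\Pi_{\mathcal W}y\|\ge x^\top y=\|y\|^2\ge(1-2\eta)^{1/2}\|y\| .
\]
In particular, $\Pi_{\mathcal M}\mathcal W$ has dimension $a+b$. As $\mathcal O_k$ has codimension at most $b$ in $\mathcal M$, the intersection $\mathcal O_k\cap\Pi_{\mathcal M}\mathcal W$ contains a subspace of dimension $a$. The projection $\Pi_k$ onto this subspace satisfies $\tr(\Pi_{\mathcal W}\Pi_k)\ge(1-2\eta)a$.

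\smallskip
{\it Step 2: the Welch argument.} For $k\ne l$, separation gives $\tr(\Pi_k\Pi_l)=\|\Pi_k\Pi_l\|_F^2\le a\cos^2\theta$. By the Cauchy--Schwarz inequality,
\[
\{K(1-2\eta)a\}^2\le\Big\{\tr\Big(\Pi_{\mathcal W}\sum_k\Pi_k\Big)\Big\}^2\le(a+b)\Big\|\sum_k\Pi_k\Big\|_F^2\le(a+b)Ka\{1+(K-1)\cos^2\theta\}.
\]
Thus $a\le\beta(a+b)$, which is (\ref{eq.count}).

\smallskip
{\it Step 3: iteration.} Applying (\ref{eq.count}) to $-D$ and $(P_k')$ gives $n_-(t)\le\kappa\,n_+(\eta t)$. So $n_*=n_++n_-$ satisfies $n_*(t)\le\kappa\,n_*(\eta t)$ whenever $\eta t\ge\delta$. It follows that $n_*(\delta\eta^{-j})\le\kappa^jp$ for all integers $j\ge0$. For $j=\lfloor\log p/\log(1/\kappa)\rfloor+1$, this count is less than one, and hence zero. Therefore
\[
\|D\|\le\delta\eta^{-j}\le\delta\,\eta^{-1}p^{\log\eta/\log\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.angle}(a)]
Minimize $e\ge0$ over matrices $A\succeq0$ and separated families $(P_k')$, subject to
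\begin{equation}\label{eq.fit}
\hat S_k-A\succeq-eI\qquad\mbox{and}\qquad Q_k'(\hat S_k-A)Q_k'\preceq eI\qquad\mbox{for all }k .
\end{equation}
The constraints are closed, the separated families form a compact set, and $0\preceq A\preceq\hat S_1+eI$. Hence the minimum is attained, and a minimizer $(\hat A,(P_k'))$ can be chosen measurably.

Let $e_0=\max_k\|E_k\|$. By (\ref{eq.model}), the true pair $(\Sigma,(P_k))$ satisfies (\ref{eq.fit}) with $e=e_0$, so the minimizer does too. Put $D=\hat A-\Sigma$, so that $\hat S_k-\hat A=Z_kZ_k^\top+E_k-D$. Since $Q_kZ_k=0$, the first constraint gives $Q_kDQ_k\preceq2e_0I$. Since $Z_kZ_k^\top\succeq0$, the second gives $Q_k'DQ_k'\succeq-2e_0I$. Lemma~\ref{lem.stable} yields
\[
\|\hat A-\Sigma\|\le2C_0p^{C_0}e_0 .
\]

Define $\hat\Sigma=\hat S$ if $\|\hat S-\hat A\|\le n^{-1/2}\log n$, and $\hat\Sigma=\hat A$ otherwise. The stated bound follows with $C=2C_0$. As $e_0=o_p(1)$, Lemma~\ref{lem.dk} shows that the leading eigen-subspace of $\hat\Sigma$ is consistent, and so $R_K=0$. Without outliers, both $\hat S$ and $\hat A$ are within $O_p(n^{-1/2})$ of $\Sigma$. Hence $\hat\Sigma=\hat S$ with probability tending to one.
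\end{proof}

\end{document}
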